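# A short convergence proof for the criss-cross algorithm for the pseudospectral radius of a matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mengi and Overton compute the $\epsilon$-pseudospectral radius of a matrix by alternating radial and circular searches. We give a short, direct proof that their algorithm converges when the searches are carried out exactly. The maximum modulus principle shows that each circular search finds a long arc unless the estimate is already accurate. The midpoints of long arcs are far apart, so there can be only a few of them. The proof gives an explicit error bound at every iteration and does not use their assumption that certain pencils are regular. A separate argument shows that, with exact searches, the convergence is quadratic for every matrix, even when the smallest singular value is multiple at the outermost points of the pseudospectrum. Rounding errors are not considered.

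*Keywords:* pseudospectrum; $\epsilon$-pseudospectral radius; criss-cross algorithm; global convergence; quadratic convergence; numerical radius.

## 1. Introduction

Let $A\in\mathbb C^{n\times n}$. All solutions of the dynamical system $x_{k+1}=Ax_k$ tend to zero precisely when the spectral radius $\rho(A)$ is less than one. To see whether this survives perturbations of $A$ of norm at most $\epsilon>0$, one considers the eigenvalues of all the perturbed matrices. They form the $\epsilon$-pseudospectrum (Trefethen & Embree, 2005)

$$
\Lambda_\epsilon(A)=\{z\in\mathbb C:\ \sigma_{\min}(A-zI)\le\epsilon\}.
$$

The perturbed systems are all stable precisely when the $\epsilon$-pseudospectral radius

$$
\rho_\epsilon(A)=\max\{|z|:\ z\in\Lambda_\epsilon(A)\}
$$

is less than one.

Mengi & Overton (2005) gave an algorithm for $\rho_\epsilon(A)$, building on Byers (1988), Boyd & Balakrishnan (1990) and the criss-cross method of Burke *et al.* (2003) for the pseudospectral abscissa. Their convergence theorem (Theorem 2.10 in their paper) says that the estimates $\eta^j$ tend to $\rho_\epsilon(A)$, provided that the pencils used in the circular searches are regular for all positive radii. They outline a proof modelled on Theorem 3.2 of Burke *et al.* (2003). The later extension of the criss-cross method by Mehrmann & Mengi (2024) refers to the same proof.

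That argument is by contradiction. Supposing that the estimates increase strictly to a limit below $\rho_\epsilon(A)$, it uses continuous paths of eigenvalues to find an arc of the limiting circle inside the pseudospectrum. It then needs a late search direction to meet the pseudospectrum on that circle. This is the delicate step: the arcs found at different radii are not nested and may split or merge, so their limits have to be controlled.

In this paper we replace the limiting argument by a count. A direction that has been searched once never belongs to a later arc, so the midpoint of a long arc is far from all earlier directions. A circle has room for only a few such points. For every $A$ and every $\epsilon>0$, with exact searches, this gives

$$
0\le\frac1{\eta^j}-\frac1{\rho_\epsilon(A)}\le\frac{2\pi}{(j+1)\epsilon}\qquad(j\ge1).\tag{1.1}
$$

No limiting arcs, subsequences or eigenvalue paths are involved. The ingredients are familiar. The maximum principle for the resolvent is a standard tool in the study of pseudospectra (Trefethen & Embree, 2005), and the separation of sample points is a standard way to analyse Lipschitz optimization methods such as that of Shubert (1972). We know of no earlier use of this combination for the criss-cross method.

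Mengi and Overton also sketch a proof of quadratic convergence. It assumes that at each outermost point of $\Lambda_\epsilon(A)$ the smallest singular value is simple and its left and right singular vectors are not orthogonal. Gürbüzbalaban & Overton (2012) showed that outermost points are never critical points of the resolvent norm, which disposes of the second assumption when the first holds. We prove quadratic convergence with neither assumption, an extension that Mengi and Overton suggested might be possible.

Sections 2.1–2.3 contain the one inequality that we need and a description of the algorithm. The proof of (1.1) is in Section 2.4. Quadratic convergence is treated in Section 2.5, on which the proof of (1.1) does not depend. In Section 3 we apply the same count to the numerical radius. We do not revisit the backward error analysis of Mengi and Overton.

**Notation.** The 2-norm is denoted by $\|\cdot\|$, the smallest singular value by $\sigma_{\min}$ and the largest eigenvalue of a Hermitian matrix by $\lambda_{\max}$. Angles are taken modulo $2\pi$, and the distance between two angles is measured along the unit circle. Superscripts on the estimates $\eta^j$ and $r^j$ are iteration numbers.

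## 2. Convergence to the pseudospectral radius

Fix $A$ and $\epsilon>0$, and write

$$
s(z)=\sigma_{\min}(A-zI),\qquad R=\rho_\epsilon(A).
$$

Since $s(z)=\min_{\|v\|=1}\|Av-zv\|$, we have $|s(z)-s(w)|\le|z-w|$, and $s(z)\to\infty$ as $|z|\to\infty$.

### 2.1 *Growth of the smallest singular value*

**THEOREM 2.1 (MAXIMUM PRINCIPLE)** If $\rho(A)<r\le|z|$, then there is a point $w$ with $|w|=r$ and

$$
\frac{s(w)}{r}\le\frac{s(z)}{|z|}.
$$

*Proof.* The function $G(\zeta)=(I-\zeta A)^{-1}$ is holomorphic in a neighbourhood of the disc $|\zeta|\le1/r$, and $\|G(1/w)\|=|w|/s(w)$ for $|w|\ge r$. Choose unit vectors $x,y$ with $|y^*G(1/z)x|=\|G(1/z)\|$. The maximum modulus principle for $y^*G(\zeta)x$ gives a point $w$ with $|w|=r$ and $\|G(1/w)\|\ge\|G(1/z)\|$. □

### 2.2 *Radial and circular searches*

Let $\theta$ be the angle of a ray from the origin that meets $\Lambda_\epsilon(A)$. The *radial search* in this direction returns

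$$
\eta_\epsilon(\theta)=\max\{r\ge0:\ s(r\mathrm e^{\mathrm i\theta})=\epsilon\}.
$$

By the intermediate value theorem, this is also the largest $r$ with $s(r\mathrm e^{\mathrm i\theta})\le\epsilon$. Hence, for $r\ge0$,

$$
s(r\mathrm e^{\mathrm i\theta})<\epsilon\quad\Longrightarrow\quad r<\eta_\epsilon(\theta)\le R.\tag{2.1}
$$

The *circular search* at radius $r$ returns the connected components, which we call arcs, of the open set

$$
U(r)=\{\theta:\ s(r\mathrm e^{\mathrm i\theta})<\epsilon\}.
$$

There are finitely many arcs. Indeed, $\theta\in U(r)$ exactly when some principal minor of $(A-r\mathrm e^{\mathrm i\theta}I)^*(A-r\mathrm e^{\mathrm i\theta}I)-\epsilon^2I$ is negative, and these minors are trigonometric polynomials in $\theta$.

Mengi and Overton carry out both searches by solving eigenvalue problems of order $2n$. Only the outputs matter here.

### 2.3 *The algorithm*

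The following is Algorithm 2.8 of Mengi & Overton (2005), with the stopping rule made explicit.

**ALGORITHM 2.2**

1. Let $\phi_0$ be the angle of an eigenvalue of largest modulus (any angle if $\rho(A)=0$). Put $\Phi^0=\{\phi_0\}$ and $j=0$.
2. Put $\eta^{j+1}=\max\{\eta_\epsilon(\phi):\phi\in\Phi^j\}$.
3. If $U(\eta^{j+1})$ is empty, stop, and define all later estimates to be $\eta^{j+1}$. Otherwise let $\Phi^{j+1}$ be the set of midpoints of its arcs.
4. Replace $j$ by $j+1$ and return to step 2.

Applying (2.1) to the initial eigenvalue and to the midpoints gives

$$
\rho(A)<\eta^1\le\eta^2\le\dots\le R.
$$

If $\phi\in\Phi^l$ and $l<k$, then $\eta_\epsilon(\phi)\le\eta^{l+1}\le\eta^k$. So (2.1) also shows that

$$
U(\eta^k)\ \text{ contains no point of }\ \Phi^0\cup\dots\cup\Phi^{k-1}.\tag{2.2}
$$

In particular, $U(\eta^k)$ is never the whole circle, and its arcs do have midpoints.

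### 2.4 *Global convergence of Algorithm 2.2*

**THEOREM 2.3 (GLOBAL CONVERGENCE)** For every $A\in\mathbb C^{n\times n}$ and $\epsilon>0$, the estimates of Algorithm 2.2 satisfy (1.1). In particular, $\eta^j\to\rho_\epsilon(A)$.

*Proof.* Fix $j\ge1$ and put $\delta=\epsilon/\eta^j-\epsilon/R\ge0$. We must show that $(j+1)\delta\le2\pi$, and we may assume that $\delta>0$.

Let $1\le k\le j$ and $r=\eta^k$. Theorem 2.1, with $z$ a point of $\Lambda_\epsilon(A)$ of modulus $R$, gives an angle $\alpha$ with $s(r\mathrm e^{\mathrm i\alpha})\le r\epsilon/R$. For $|\theta-\alpha|<\delta$ we then have

$$
s(r\mathrm e^{\mathrm i\theta})<\frac{r\epsilon}{R}+r\delta=\frac{r\epsilon}{\eta^j}\le\epsilon .
$$

Thus $U(\eta^k)$ has an arc of length at least $2\delta$, and the algorithm does not stop at $\eta^k$. Let $\phi_k\in\Phi^k$ be the midpoint of this arc.

By (2.2), the arc contains none of $\phi_0,\dots,\phi_{k-1}$, so all of them are at distance at least $\delta$ from $\phi_k$. The $j+1$ points $\phi_0,\dots,\phi_j$ therefore cut the unit circle into $j+1$ pieces, each of length at least $\delta$. Hence $(j+1)\delta\le2\pi$. □

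When the pencils are regular, the eigenvalue computations of Mengi and Overton deliver exactly the searches of Section 2.2, so Theorem 2.3 contains their Theorem 2.10. When a pencil is singular, Theorem 2.3 still holds, but the arcs must be found by some other means. Mengi & Overton (2005) and Benner & Mitchell (2019) discuss how to handle singular pencils in practice.

### 2.5 *Quadratic convergence of Algorithm 2.2*

The bound (1.1) holds from the first iteration, but the eventual rate is much faster. As in Burke *et al.* (2003, Sections 4 and 5), we deduce the rate from the shape of the boundary near an outermost point. To allow multiple singular values we use Rellich's argument for analytic eigenvalues, as Boyd & Balakrishnan (1990) and Mitchell & Overton (2021) did for functions of one variable. Theorem 2.1 is what makes that argument available here.

Multiplying $A$ by a number of modulus one only rotates the search directions, so we may assume that $s(R)=\epsilon$. Define

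$$
H(\theta)=\tfrac12\big(\mathrm e^{-\mathrm i\theta}A+\mathrm e^{\mathrm i\theta}A^*\big),\qquad
M(r,\theta)=r^2I-2rH(\theta)+A^*A-\epsilon^2I .
$$

For real $r$ and $\theta$,

$$
M(r,\theta)=(A-r\mathrm e^{\mathrm i\theta}I)^*(A-r\mathrm e^{\mathrm i\theta}I)-\epsilon^2I,
$$

whose smallest eigenvalue is $s(r\mathrm e^{\mathrm i\theta})^2-\epsilon^2$. The proof of the next result includes a quantitative form of the non-criticality established by Gürbüzbalaban & Overton (2012).

**THEOREM 2.4 (ROOTS NEAR AN OUTERMOST POINT)** Assume that $s(R)=\epsilon$, and let $c=\epsilon^2/R$. There is a neighbourhood $N$ of $(R,0)$ in $\mathbb C\times\mathbb R$ with the following property. If $(r,\theta)\in N$ and $\det M(r,\theta)=0$, then $r$ is real and $s(t\mathrm e^{\mathrm i\theta})<\epsilon$ for $r-c<t<r$.

*Proof.* By (2.1), $s\ge\epsilon$ on the circle of radius $R$. Theorem 2.1 then gives $s(t)\ge\epsilon t/R$ for $t\ge R$. Thus any unit null vector $v$ of $M(R,0)$ satisfies

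$$
v^*M(t,0)v\ge\epsilon^2\big(t^2/R^2-1\big)\qquad(t\ge R).
$$

Both sides vanish at $t=R$, and comparing their derivatives there gives $R-v^*H(0)v\ge c$. A limit of unit null vectors is a unit null vector, and the unit sphere is compact. Hence there is a neighbourhood $N$ of $(R,0)$ such that

$$
\operatorname{Re}r-v^*H(\theta)v>c/2
$$

whenever $(r,\theta)\in N$, $M(r,\theta)v=0$ and $\|v\|=1$.

For such $r$, $\theta$ and $v$, the polynomial $p(t)=v^*M(t,\theta)v$ is a monic quadratic with real coefficients. Its roots are $r$ and $r'=2v^*H(\theta)v-r$, and $\operatorname{Re}r'<\operatorname{Re}r-c$. They are therefore not a conjugate pair, so both are real. For $r-c<t<r$ we obtain $s(t\mathrm e^{\mathrm i\theta})^2-\epsilon^2\le p(t)<0$. □

We shall use Puiseux's theorem in the following form (see Kato, 1976, Chapter II, Section 1.2). Let $F(r,\theta)$ be a monic polynomial of degree $d$ in $r$ whose coefficients are holomorphic near $\theta=0$. Then there are an integer $q\ge1$ and functions $g_1,\dots,g_d$, holomorphic near zero, such that

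$$
F(r,w^q)=\prod_{l=1}^d\big(r-g_l(w)\big).
$$

**THEOREM 2.5 (SHAPE OF THE BOUNDARY)** Assume that $s(R)=\epsilon$ and $\eta^1<R$. Then $\eta_\epsilon(\theta)$ is defined for all small real $\theta$, and there are a number $a>0$ and an integer $k\ge1$ such that

$$
R-\eta_\epsilon(\theta)=a\theta^{2k}\big(1+O(|\theta|)\big)\qquad(\theta\to0).\tag{2.3}
$$

*Proof.* Apply Puiseux's theorem to $F=\det M$. Let $g_1,\dots,g_m$ be the functions with $g_l(0)=R$. There is at least one, since $s(R)=\epsilon$.

Write one of them as $g_l(w)=\sum_\nu b_\nu w^\nu$. By Theorem 2.4, it is real whenever $w$ is small and $w^q$ is real. Taking $w\in\mathbb R$ and then $w\in\mathrm e^{\mathrm i\pi/q}\mathbb R$ shows that both $b_\nu$ and $b_\nu\mathrm e^{\mathrm i\pi\nu/q}$ are real. So $b_\nu=0$ unless $q$ divides $\nu$. Thus $g_l(w)=r_l(w^q)$, where $r_l$ is a convergent power series with real coefficients.

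For small real $\theta$, the matrix $A-r_l(\theta)\mathrm e^{\mathrm i\theta}I$ has $\epsilon$ as a singular value, so $r_l(\theta)\mathrm e^{\mathrm i\theta}\in\Lambda_\epsilon(A)$. Hence $\eta_\epsilon(\theta)$ is defined and

$$
r_l(\theta)\le\eta_\epsilon(\theta)\le R\qquad(1\le l\le m).
$$

Now $\eta_\epsilon(\theta)$ is itself a root of $F(\cdot,\theta)$, and it tends to $R$ as $\theta\to0$. The roots other than $r_1,\dots,r_m$ stay away from $R$. Therefore $\eta_\epsilon(\theta)=\max_l r_l(\theta)$ for small $\theta$.

If some $r_l$ were identically $R$, then the trigonometric polynomial $F(R,\cdot)$ would vanish identically. The whole circle $|z|=R$ would lie in $\Lambda_\epsilon(A)$, giving $\eta^1=R$. So each $R-r_l$ is a non-zero power series that vanishes at zero and is non-negative nearby. It has the form $a_l\theta^{2k_l}(1+O(|\theta|))$ with $a_l>0$ and $k_l\ge1$. Taking the minimum over $l$ gives (2.3), with $k=\max_l k_l$ and $a=\min\{a_l:k_l=k\}$. □

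**THEOREM 2.6 (QUADRATIC CONVERGENCE)** For every $A\in\mathbb C^{n\times n}$ and $\epsilon>0$, the estimates of Algorithm 2.2 satisfy

$$
\rho_\epsilon(A)-\eta^{j+1}\le C\big(\rho_\epsilon(A)-\eta^j\big)^2\qquad(j\ge1)
$$

for some constant $C$ independent of $j$.

*Proof.* Rotate $A$ so that $s(R)=\epsilon$. The errors $e_j=R-\eta^j$ are non-increasing and, by Theorem 2.3, tend to zero. We may assume that they are all positive, and it suffices to consider large $j$. In particular, we may take $e_j<c$.

By (2.3), there are $\theta_1>0$ and $K>0$ such that, for $|\theta|\le\theta_1$, we have $(\eta_\epsilon(\theta),\theta)\in N$ and

$$
\big|\,g(\theta)-|\theta|\,\big|\le K\theta^2,\qquad\text{where }\ g(\theta)=\Big(\frac{R-\eta_\epsilon(\theta)}{a}\Big)^{1/(2k)} .
$$

Put $\tau=(e_j/a)^{1/(2k)}$. For $|\theta|\le\theta_1$,

$$
\theta\in U(\eta^j)\iff\eta^j<\eta_\epsilon(\theta)\iff g(\theta)<\tau .
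$$

In the first equivalence, the forward implication is (2.1). The converse follows from Theorem 2.4, because $\eta_\epsilon(\theta)-c\le R-c<\eta^j$.

Take $j$ so large that $4K\tau\le1$ and $2\tau\le\theta_1$. Then $g(\theta)<\tau$ for $|\theta|\le\tau-K\tau^2$, while $g(\theta)\ge\tau$ for $|\theta|=\tau+4K\tau^2$. The arc of $U(\eta^j)$ containing zero therefore has end points $\tau+O(\tau^2)$ and $-\tau+O(\tau^2)$. Its midpoint $\phi\in\Phi^j$ is $O(\tau^2)$, and (2.3) gives

$$
e_{j+1}\le R-\eta_\epsilon(\phi)=O(\phi^{2k})=O(\tau^{4k})=O(e_j^2).\qquad\square
$$

## 3. Convergence to the numerical radius

The numerical radius $r(A)=\max_{\|v\|=1}|v^*Av|$ is the maximum of

$$
h(\theta)=\lambda_{\max}\Big(\tfrac12\big(\mathrm e^{\mathrm i\theta}A+\mathrm e^{-\mathrm i\theta}A^*\big)\Big).
$$

Algorithm 3.2 of Mengi & Overton (2005) is Algorithm 2.2 with $\phi_0=0$, with $h$ in place of $\eta_\epsilon$, and with $\{\theta:h(\theta)>r\}$ in place of $U(r)$. Denote its estimates by $r^j$. They are non-decreasing and lie in $[-r(A),r(A)]$, and the analogue of (2.2) holds for the same reason as before.

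**THEOREM 3.1** For every $A\in\mathbb C^{n\times n}$, with exact searches,

$$
r(A)\cos\frac{2\pi}{j+1}\le r^j\le r(A)\qquad(j\ge1).
$$

*Proof.* Assume that $r^j<r(A)$, so that $r(A)>0$, and put $\delta=\arccos(r^j/r(A))\in(0,\pi]$. Choose a unit vector $v$ and an angle $\alpha$ with $v^*Av=r(A)\mathrm e^{-\mathrm i\alpha}$. For $|\theta-\alpha|<\delta$ and $1\le k\le j$,

$$
h(\theta)\ge r(A)\cos(\theta-\alpha)>r^j\ge r^k .
$$

Thus each of the first $j$ level sets has an arc of length at least $2\delta$. As in the proof of Theorem 2.3, the midpoints of these arcs and $\phi_0$ are pairwise at distance at least $\delta$. Hence $\delta\le2\pi/(j+1)$. □

We include this result only to show that one argument serves both algorithms. For the numerical radius the level sets are nested, so the halving argument of Boyd & Balakrishnan (1990) also applies and gives a better rate. Quadratic convergence in this case was proved by Gürbüzbalaban (2012).
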